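# A short construction of the Kendall quantile transform for planar distributions smooth up to the boundary

Claude

*Autonomous unpublished manuscript*

**Abstract.** Berthet and Fort showed that a smooth distribution $F$ on a rectangle has a unique generator respecting the Kendall ordering, and that the resulting quantile transforms are one to one and continuously differentiable. We give a short proof, assuming that the density $f$ is positive inside the rectangle and that $F$ is $\mathcal C^2$ and $f$ is $\mathcal C^1$ up to its top and right sides. In polar coordinates centred at the upper right corner, all level curves of $F$ are parametrized by the same compact interval. The theorem then reduces to one differentiation under an integral sign and one triangular Jacobian. Smoothness at the boundary is used implicitly in the original proof, and a counterexample shows that it cannot simply be dropped. For distributions that are smooth only in the interior, we determine exactly when the conclusion holds.

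**Keywords** Kendall distribution · Bivariate ranks · Quantile transform · Rosenblatt transform · Polar coordinates.

**AMS Subject Classification:** 62H05 ; 62G30 ; 60E05

## 1 Introduction

This note gives a simpler proof of the main theorem of Berthet and Fort [1, Theorem 1], which extends the quantile transform from the line to the plane.

### 1.1 Ranks on the line

If a real random variable $X$ has a continuous positive density on an open interval, its distribution function (d.f.) $F$ is a $\mathcal C^1$ diffeomorphism of that interval onto $(0,1)$, and $F(X)$ is uniform. One first writes down the rank $F$, then obtains the quantile function by inversion. We keep this order in the plane.

### 1.2 Ranks in the plane

**The classes $\mathbb F^\circ$ and $\mathbb F$.** Let $X=(X_1,X_2)$ take its values in a bounded open rectangle $\mathcal R_X=(x_1^-,x_1^+)\times(x_2^-,x_2^+)$, with d.f. $F$ and density $f$. We write $F\in\mathbb F^\circ$ if, on $\mathcal R_X$, $F$ is $\mathcal C^2$ and $f$ is positive and $\mathcal C^1$. Let $S$ be the union of $\mathcal R_X$ with its top and right sides, corners excluded. We write $F\in\mathbb F$ if moreover $F$ is $\mathcal C^2$ and $f$ is $\mathcal C^1$ on $S$.

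Smoothness at a side is one-sided: the function is locally the restriction of a function with the same smoothness on an open set. The density may vanish on the sides.

**Generator.** Let $Z$ be uniform on $\mathbb U=(0,1)^2$, with d.f. $U$. A generator of $F$ is a continuous bijection $\mathcal G_F:\mathbb U\to\mathcal R_X$ such that $\mathcal G_F(Z)$ has d.f. $F$.

**Kendall ordering.** Following [1, Section 1.2], we say that $\mathcal G_F$ respects the Kendall ordering if, for all $z\in\mathbb U$ and $x=\mathcal G_F(z)$,

$$
\mathbb P\big(F(X)\le F(x)\big)=z_1,\qquad \mathbb P\big(X_2\ge x_2\mid F(X)=F(x)\big)=z_2. \tag{1}
$$

The second identity is required for some version of the conditional law of $X$ given $F(X)$. As in [1], the level sets $\{F=\alpha\}$, $0<\alpha<1$, are called Q-curves.

**Theorem 1 (Berthet and Fort).** *Every $F\in\mathbb F$ has exactly one generator $\mathcal G_F$ satisfying (1), and it is a $\mathcal C^1$ diffeomorphism. Hence, if $X$ and $Y$ have d.f.'s $F,G\in\mathbb F$, the quantile transform $\tau_{FG}=\mathcal G_G\circ\mathcal G_F^{-1}$ is a $\mathcal C^1$ diffeomorphism of $\mathcal R_X$ onto $\mathcal R_Y$, and $\tau_{FG}(X)$ has d.f. $G$.*

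The proof rests on one observation. Every ray entering the rectangle from its upper right corner crosses every Q-curve exactly once and transversally, including the two rays that run along the sides.

### 1.3 Comments

Two points in the statement of [1] need to be made precise.

First, the smoothness assumptions are worded there on the open rectangle, but the proof uses them on its sides. The flow [1, (8)] runs from the top side to the right side, and an integral reaching both sides [1, (14)] is differentiated. With $\mathbb F^\circ$ in place of $\mathbb F$ the theorem is false, by Proposition 7. We therefore state the boundary assumption explicitly. The class $\mathbb F$ contains every distribution whose density is $\mathcal C^1$ on the closed rectangle and positive inside. Proposition 6 shows that our construction also covers all the other members of $\mathbb F^\circ$ for which the conclusion is true.

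Second, the ordering is rewritten in [1, (3)] as

$$
z_1=\mathbb P\big(\mathcal G_F^{-1}(X)\le z\big),\qquad z_2=\mathbb P\big(X_2\ge x_2\mid \mathcal G_F^{-1}(X)\in\{z_1\}\times(0,1)\big), \tag{2}
$$

where $x=\mathcal G_F(z)$ and $\mathbb U$ is ordered lexicographically. We prove (2) as well, together with the variants of (1) and (2) in which $X_1\le x_1$ replaces $X_2\ge x_2$. For uniqueness, (2) has to be read as shorthand for (1). Indeed, when $F=U$ the map $z\mapsto(z_1,1-z_2)$ satisfies (2) but not (1).

### 1.4 Earlier approaches

The proof in [1] parametrizes each Q-curve by a differential equation, run until an exit time that depends on the level. A Jacobian computation gives the density of $F(X)$. Its smoothness is obtained from a second parametrization, by graphs with a moving endpoint. A further Jacobian computation identifies the law of the generator, and the ordering is checked in [1, Proposition 24].

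Berthet and Fort point out that their construction is an instance of the method of Rosenblatt [6], which we also use. The closest earlier implementation known to us is due to Brechmann [2, Theorem 3.3], [3], who samples copulas on level sets through the coordinates $(x_1,F(x))$. This gives the conditional law quickly, but does not by itself give smoothness. The joint density is $f/\partial_2F$, it is integrated over an interval whose endpoint moves with the level, and for $F\in\mathbb F$ the denominator may vanish at that endpoint.

Pairing the level with an angular variable also has precedents. Genest and Rivest [4] use $\phi(X_1)/(\phi(X_1)+\phi(X_2))$ for an Archimedean copula built from $\phi$. Ghoudi, Khoudraji and Rivest [5] use $\log X_1/\log(X_1X_2)$ for extreme value copulas. The algorithm of [1, Section 5.3] sorts sample points by their angle from a point above and to the right of them.

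Our contribution is to use the corner angle in the proof, for general $F\in\mathbb F$. The limits of integration are then fixed and the denominator never vanishes. One chart yields the law, the ordering and the smoothness, with no differential equation and no boundary term.

### 1.5 Overview

Section 2 contains the whole proof of Theorem 1. Section 3, which that proof does not use, examines the boundary assumption.

## 2 The generator in polar coordinates

Fix $F\in\mathbb F$. We compute the joint density of the level and the angle, then integrate it.

### 2.1 Q-curves seen from the corner

Put $c=(x_1^+,x_2^+)$ and $v_\theta=(\cos\theta,\sin\theta)$. Each $x\in S$ is uniquely written $x=c-rv_\theta$ with $r>0$ and $\theta=\Theta(x)\in[0,\pi/2]$. It belongs to $\mathcal R_X$ exactly when $0<\theta<\pi/2$. Set

$$
D(x)=\langle\nabla F(x),v_{\Theta(x)}\rangle,\qquad V=(0,1)\times(0,\pi/2),\qquad W=(0,1)\times[0,\pi/2].
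$$

**Proposition 2.** *For each $(\alpha,\theta)\in W$ there is a unique point $\Psi(\alpha,\theta)=c-\rho(\alpha,\theta)v_\theta$ of $S$ at which $F=\alpha$. The map $\Psi$ is a $\mathcal C^1$ diffeomorphism of $V$ onto $\mathcal R_X$, with inverse $(F,\Theta)$. The pair $(F(X),\Theta(X))$ has density*

$$
h=\rho\,\frac{f\circ\Psi}{D\circ\Psi}, \tag{3}
$$

*which is positive on $V$ and $\mathcal C^1$ on $W$.*

*Proof.* Let $x\in S$ with $x_1<x_1^+$, and let $J\subset(x_2^-,x_2)$ be a compact interval of positive length. The increment $F(x_1+\varepsilon,x_2)-F(x)$ is at least the probability of $(x_1,x_1+\varepsilon]\times J$. Hence $\partial_1F(x)\ge\int_Jf(x_1,t)\,dt>0$. Symmetrically, $\partial_2F(x)>0$ if $x_2<x_2^+$. Therefore

$$
rD(x)=(x_1^+-x_1)\,\partial_1F(x)+(x_2^+-x_2)\,\partial_2F(x)>0\qquad\text{for all }x\in S.
$$

The continuous function $r\mapsto F(c-rv_\theta)$ equals $1$ at $r=0$ and equals $0$ where the ray reaches the left or bottom side. In between, its derivative is $-D<0$. So it takes the value $\alpha$ exactly once, at $r=\rho(\alpha,\theta)$. By the implicit function theorem, applied to a local extension of $F$ when $\theta\in\{0,\pi/2\}$, the function $\rho$ is $\mathcal C^2$ on $W$ and $\partial_\alpha\rho=-1/(D\circ\Psi)$.

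The $\mathcal C^1$ maps $\Psi:V\to\mathcal R_X$ and $(F,\Theta):\mathcal R_X\to V$ are mutually inverse by construction. The area element is $r\,dr\,d\theta=\rho\,|\partial_\alpha\rho|\,d\alpha\,d\theta$, which gives (3). The last assertion follows because $f$ and $D$ are $\mathcal C^1$ on $S$, $D>0$ on $S$, and $f>0$ on $\mathcal R_X$. □

### 2.2 From ranks to the generator

**Definition 3.** *For $(\alpha,\theta)\in V$ let*

$$
H(\alpha,\theta)=\int_0^\theta h(\alpha,t)\,dt,\qquad k(\alpha)=\int_0^{\pi/2}h(\alpha,t)\,dt,\qquad K(\alpha)=\int_0^\alpha k(a)\,da,
$$

$$
T(\alpha,\theta)=\Big(K(\alpha),\ \frac{H(\alpha,\theta)}{k(\alpha)}\Big).
$$

Thus $k>0$ is the density of $F(X)$, $K$ is its d.f., and $H(\alpha,\cdot)/k(\alpha)$ is the conditional d.f. of $\Theta(X)$ given $F(X)=\alpha$. Through $\Psi$, this fixes a version of the conditional law of $X$ at every level.

*Proof of Theorem 1.* **Existence and smoothness.** Since $h$ is $\mathcal C^1$ on $W$ and $[0,\pi/2]$ is compact, differentiation under the integral sign shows that

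$$
k\text{ is finite and }\mathcal C^1\text{ on }(0,1),\qquad H\text{ is }\mathcal C^1\text{ on }V. \tag{4}
$$

So $T$ is $\mathcal C^1$. It is a bijection of $V$ onto $\mathbb U$, because $K$ and each $H(\alpha,\cdot)/k(\alpha)$ increase strictly and continuously from $0$ to $1$. Its Jacobian matrix is triangular, with determinant $k\cdot(h/k)=h>0$. Hence $T$ is a $\mathcal C^1$ diffeomorphism carrying the density $h$ to the uniform law. By Proposition 2,

$$
\mathcal G_F=\Psi\circ T^{-1} \tag{5}
$$

is a generator of $F$ and a $\mathcal C^1$ diffeomorphism. The assertions on $\tau_{FG}$ follow by composition.

**Ordering.** On $\mathcal R_X$, $F$ increases strictly in each variable. So, of two distinct points of $\mathcal R_X$ on a Q-curve, one lies strictly to the left of and strictly above the other. That point has the smaller angle, since $\tan\Theta(x)=(x_2^+-x_2)/(x_1^+-x_1)$. For $x,x'\in\mathcal R_X$ with $F(x')=F(x)$ we thus have

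$$
x_2'\ge x_2\iff x_1'\le x_1\iff\Theta(x')\le\Theta(x). \tag{6}
$$

It follows that, for every $x\in\mathcal R_X$,

$$
\Big(\mathbb P\big(F(X)\le F(x)\big),\ \mathbb P\big(X_2\ge x_2\mid F(X)=F(x)\big)\Big)=T\big(F(x),\Theta(x)\big)=\mathcal G_F^{-1}(x). \tag{7}
$$

This is (1). It implies (2), because $\mathcal G_F^{-1}(X)$ is uniform, its first coordinate is $K(F(X))$, and $K$ is injective. The variants with $X_1\le x_1$ follow from (6).

**Uniqueness.** Let $\Gamma:\mathbb U\to\mathcal R_X$ satisfy (1), possibly for another version of the conditional law. The first identity in (1) gives $F(\Gamma(z))=K^{-1}(z_1)$. Since $K^{-1}(Z_1)$ has the law of $F(X)$, the two versions agree at the level $K^{-1}(z_1)$ for almost every $z_1$. For these $z_1$ and all $z_2$, (1) and (7) give $\mathcal G_F^{-1}(\Gamma(z))=z$. So $\Gamma=\mathcal G_F$ almost everywhere. If $\Gamma$ is continuous, equality holds everywhere. □

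**Remark 4.** *The conclusions of Theorem 1 are preserved by $\phi(x)=(\phi_1(x_1),\phi_2(x_2))$, where $\phi_1,\phi_2$ are increasing $\mathcal C^1$ diffeomorphisms between open intervals, bounded or not. Indeed, the d.f. of $\phi(X)$ is $F\circ\phi^{-1}$, so the probabilities in (1) are unchanged and the generator becomes $\phi\circ\mathcal G_F$.*

**Example 5.** *Let $X$ follow a finite mixture of nondegenerate Gaussian laws on $\mathbb R^2$. The density of $(\arctan X_1,\arctan X_2)$ is positive on $(-\pi/2,\pi/2)^2$ and tends to zero at the boundary together with all its derivatives. Its d.f. is therefore in $\mathbb F$. By Remark 4, the conclusions of Theorem 1 hold for $X$ and for its copula. Here it matters that $f$ is allowed to vanish on the sides.*

## 3 The boundary assumption

In this section $F$ is only assumed to be in $\mathbb F^\circ$. The proof of Proposition 2 still applies for $0<\theta<\pi/2$. So $\Psi:V\to\mathcal R_X$ is a $\mathcal C^1$ diffeomorphism, and the density $h$ of (3) is positive and $\mathcal C^1$ on $V$. We define $H$, $k$ and $K$ as before, although $H$ and $k$ may now be infinite on a null set of levels.

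### 3.1 An exact criterion

**Proposition 6.** *Let $F\in\mathbb F^\circ$.*

*(i) There is a Borel bijection $\Gamma:\mathbb U\to\mathcal R_X$ satisfying (1) such that $\Gamma(Z)$ has d.f. $F$. It is unique up to a null set.*

*(ii) Such a bijection with a $\mathcal C^1$ inverse exists if and only if (4) holds.*

*Consequently, Theorem 1 is valid on a subclass of $\mathbb F^\circ$ containing $U$ if and only if every member of that subclass satisfies (4).*

*Proof.* (i) At the levels where $k=\infty$, take the conditional law of $\Theta(X)$ to be uniform, that is, replace $H/k$ by $2\theta/\pi$ in $T$. Then $K$ and all the conditional d.f.'s are increasing homeomorphisms onto $(0,1)$, so $T$ is a bijection, Borel in both directions. Apply the probability integral transform to $F(X)$, then to $\Theta(X)$ given $F(X)$. This shows that $T(F(X),\Theta(X))$ is uniform. Take $\Gamma=\Psi\circ T^{-1}$. The proofs of the ordering and of almost everywhere uniqueness are unchanged.

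(ii) Section 2.2 uses smoothness at the boundary only to obtain (4). So (4) suffices for all the conclusions of Theorem 1.

Conversely, let $\Gamma$ be as in (i) with $\Gamma^{-1}$ of class $\mathcal C^1$. By (1) and (6), the $\mathcal C^1$ bijection $\Gamma^{-1}\circ\Psi:V\to\mathbb U$ has the form $(K(\alpha),L(\alpha,\theta))$, where $L(\alpha,\cdot)=H(\alpha,\cdot)/k(\alpha)$ for almost every $\alpha$. Since $K'=k$ almost everywhere, the identity

$$
K'(\alpha)\,\partial_\theta L(\alpha,\theta)=h(\alpha,\theta)
$$

holds almost everywhere, hence on all of $V$ by continuity. Each $L(\alpha,\cdot)$ is therefore an increasing bijection onto $(0,1)$. Integration in $\theta$ now gives $k=K'$ and $H=kL$ everywhere. Fixing $0<a<b<\pi/2$, we see that

$$
k(\alpha)=\frac{\int_a^bh(\alpha,t)\,dt}{L(\alpha,b)-L(\alpha,a)}
$$

is $\mathcal C^1$, and so is $H=kL$. This is (4).

For the last assertion, recall that $U\in\mathbb F$. If $\tau_{FU}$ is $\mathcal C^1$, then so is $\mathcal G_F^{-1}=\mathcal G_U^{-1}\circ\tau_{FU}$, and (ii) applies. □

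### 3.2 A counterexample

We perturb a smooth d.f. so that a sequence of its Q-curves stays in place while the density along them changes.

**Proposition 7.** *There is $F\in\mathbb F^\circ$ with $\mathcal R_X=\mathbb U$, of class $\mathcal C^2$ on $\mathbb R^2$ and $\mathcal C^\infty$ on $\mathbb U$, for which (4) fails. No generator of $F$ satisfying (1) makes $\tau_{FU}$ continuously differentiable.*

*Proof.* Let $F_0$ be a $\mathcal C^\infty$ d.f. on $\mathbb R^2$ whose density $f_0$ is positive on $\mathbb U$ and zero elsewhere. Then $F_0\in\mathbb F$, and we mark the objects attached to it by the index $0$.

Choose disjoint closed discs $B_n\subset\mathbb U$, $n\ge1$, centred on the curve $\{F_0=1/2\}$ and shrinking to its upper endpoint. Let $\chi_n\ge0$ be $\mathcal C^\infty$, supported in $B_n$ and positive at its centre. Let $\psi$ be $\mathcal C^\infty$ with compact support in $(1/2,2)$, and such that $\psi(1)=\psi'(1)=0$ and $\psi''(1)=1$. For numbers $\delta_n\in(0,1/4)$ with $\delta_{n+1}\le\delta_n/2$, to be chosen below, put

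$$
\varphi_n=\chi_n\,\delta_n^2\,\psi\Big(\frac{F_0-1/2}{\delta_n}\Big),\qquad F=F_0+\sum_{n\ge1}\varphi_n.
$$

The derivatives of order at most two of $\delta^2\psi((F_0-1/2)/\delta)$ are bounded uniformly in $\delta\in(0,1)$. After multiplying $\chi_n$ by a small constant, we may thus assume that $\|\varphi_n\|_{\mathcal C^2}\le2^{-n}\min_{B_n}f_0$ for every choice of $\delta_n$.

The series then converges in $\mathcal C^2(\mathbb R^2)$ and is locally finite in $\mathbb U$. The function $f=\partial_1\partial_2F$ is at least $f_0/2$ on $\mathbb U$ and is zero elsewhere. Since $F=F_0$ outside $\mathbb U$, $F$ is the d.f. with density $f$, and $F\in\mathbb F^\circ$.

Let $\alpha_n=1/2+\delta_n$. For $m\neq n$ the ratio $\delta_n/\delta_m$ lies outside the support of $\psi$, so $\varphi_m$ vanishes near the curve $\{F_0=\alpha_n\}$. On this curve,

$$
F=F_0,\qquad\nabla F=\nabla F_0,\qquad f=f_0+\chi_n\,\partial_1F_0\,\partial_2F_0.
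$$

Each ray meets each Q-curve once, so $\Psi(\alpha_n,\cdot)=\Psi_0(\alpha_n,\cdot)$. By (3), $(k-k_0)(\alpha_n)=I_n(\alpha_n)$, where

$$
I_n(\alpha)=\int_0^{\pi/2}\rho_0(\alpha,\theta)\,\Big(\frac{\chi_n\,\partial_1F_0\,\partial_2F_0}{D_0}\Big)\big(\Psi_0(\alpha,\theta)\big)\,d\theta.
$$

In the same way $(k-k_0)(1/2)=0$, because every $\varphi_m$ vanishes near $\{F_0=1/2\}$.

The function $I_n$ is continuous, does not depend on the $\delta_m$, and satisfies $I_n(1/2)>0$. We can therefore choose the $\delta_n$ successively, so small that $I_n(1/2+\delta_n)\ge n\delta_n$. The difference quotients of $k-k_0$ at $1/2$ are then unbounded. Since $k_0$ is $\mathcal C^1$, $k$ is not differentiable at $1/2$, and (4) fails. The assertion on $\tau_{FU}$ follows from Proposition 6(ii) and the identity $\mathcal G_F^{-1}=\mathcal G_U^{-1}\circ\tau_{FU}$. □
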